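# Learning temporal formulas that look back is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mascle, Fijalkow and Lagarde proved that every negation-free fragment of linear temporal logic (LTL) over $\mathbf F,\mathbf G,\mathbf X,\land,\lor$ has the *short formula property*: if positive and negative words can be separated at all, then a formula of polynomial size separates them. This places learning in NP. We show that one past operator destroys the property. With $\mathbf F$ (eventually), $\mathbf Y$ (yesterday) and $\land$, smallest separating formulas can be exponentially large. Both learning and deciding whether any separating formula exists are then PSPACE-complete, for two letters and one negative word.

We classify the 32 extensions of $\mathrm{LTL}(\mathbf F,\land)$ by the standard unary future and past operators: 12 have the short formula property, and the other 20 are PSPACE-complete. We also find exact exponents. For fixed $n\ge2$, the worst-case size needed to separate $n$ words from one word, all of length at most $\ell$, is $\Theta(\ell^2)$ in $\mathrm{LTL}(\mathbf F,\mathbf G,\mathbf X,\land)$, so the known bound is optimal. It becomes $\Theta(\ell^{n+1})$ when $\mathbf Y$ is added. Finally, we deduce that fitting conjunctive queries with order and successor to words is PSPACE-complete.

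## 1. Introduction

This paper asks how large a temporal formula must be in order to explain a set of examples. A passive learner receives positive and negative words, and seeks a small formula that holds on the former and fails on the latter. For automata the minimisation problem is NP-hard (Gold, 1978), but a small solution always exists, since one can list the positive words. A logic without disjunction offers no such guarantee. For conjunctive queries over arbitrary relational structures, smallest solutions can be exponential, and their existence is coNEXPTIME-complete (Willard, 2010; ten Cate & Dalmau, 2015; ten Cate et al., 2023).

On finite words, the known results are more encouraging. Extending work of Fijalkow and Lagarde (2021), Mascle, Fijalkow and Lagarde (2023) established the short formula property for all fragments over $\mathbf F,\mathbf G,\mathbf X,\land,\lor$. Without disjunction, their bound is $O(\ell^2)$ per negative word, however many positive words there are. Fortin et al. (2023) proved a polynomial bound for conjunctive queries with next and eventually, and showed that separability by such queries is NP-complete. For queries with until they gave a PSPACE upper bound. Jung et al. (2024) and Ryzhikov, Wolter and Zakharyaschev (2026) analysed the space of all separating queries with next and eventually.

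Bordais, Neider and Roy (2025) studied learning with a unary size bound, where membership in NP is automatic. Bordais and Neider (2025) gave general exponential upper bounds on the number of distinct subformulas. Their nearly matching lower bounds use ultimately periodic words and Kripke structures, that is, examples with cycles.

The results on LTL above concern future operators. Past operators are a standard part of specification languages (Lichtenstein, Pnueli & Zuck, 1985) and are used in learning tools (Arif et al., 2020). We know of no earlier superpolynomial size bound or PSPACE-hardness result for separating finite words with fragments that mix the two directions.

Our starting point is the proof of the quadratic bound of Mascle et al. It reduces a formula to a chain of nested $\mathbf F$ operators, each of which uses up a position of the negative word. The operator $\mathbf Y$ gives positions back. What persists along the chain is then the displacement of each positive word relative to the negative one, and we show that these displacements can be programmed like counters.

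**Our contributions.** We consider all sets of operators with $\{\mathbf F,\land\}\subseteq Op\subseteq\{\mathbf F,\mathbf G,\mathbf X,\mathbf O,\mathbf H,\mathbf Y,\land\}$. Here $\mathbf O$ (once), $\mathbf H$ (historically) and $\mathbf Y$ are the past versions of $\mathbf F,\mathbf G,\mathbf X$. We call $Op$ *rewinding* if it contains $\{\mathbf F,\mathbf Y\}$ or $\{\mathbf O,\mathbf X\}$.

- Section 3 bounds the size of separating formulas (Theorem 1). Learning is always in PSPACE, and it is in NP if $Op$ is not rewinding (Theorem 2).
- Section 4 proves PSPACE-hardness for every rewinding $Op$, over $\{a,b\}$ (Theorem 3).
- Section 5 proves a size lower bound $\Omega(\ell^{n+1})$ for rewinding fragments (Theorem 4), and $\Omega(\ell^2)$ for all fragments with $\mathbf X$ (Theorem 5).
- Section 6 transfers PSPACE-completeness to conjunctive queries over words (Theorem 6).

**Summary of results.** In the last column of Table 1, samples are separable and have one negative word and at most $n$ positive words, for a fixed $n\ge2$. The lower bounds use three letters, or two letters and one more positive word.

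| Operators | Fragments | Short formula property | Learning | Worst-case size |
|---|---|---|---|---|
| not rewinding | 12 | yes | in NP | $O(\ell^2)$, and $\Theta(\ell^2)$ if $\mathbf X\in Op$ |
| $\{\mathbf X,\mathbf Y\}\subseteq Op$ | 8 | no | PSPACE-complete | $\Theta(\ell^{n+1})$ |
| other rewinding sets | 12 | no | PSPACE-complete | $\Omega(\ell^{n+1})$ and $O(\ell^{n+2})$ |

*Table 1: The 32 disjunction-free extensions of $\mathrm{LTL}(\mathbf F,\land)$.*

## 2. Preliminaries

Words are finite and non-empty, and $w(y)$ is the letter of $w$ at position $y\in[1,|w|]$. Vectors are compared coordinatewise. Adding an integer to a vector adds it to every coordinate.

**Syntax and semantics.** A *formula* is built from letters with $\land$ and the six unary operators, and $\mathrm{LTL}(Op)$ consists of the formulas whose operators are in $Op$. Conjunction has its usual meaning, and:

- $w,y\models c$ if $w(y)=c$;
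- $w,y\models\mathbf X\varphi$ if $y<|w|$ and $w,y+1\models\varphi$;
- $w,y\models\mathbf Y\varphi$ if $y>1$ and $w,y-1\models\varphi$;
- $w,y\models\mathbf F\varphi$ (resp. $\mathbf G\varphi$) if $\varphi$ holds at some (resp. every) position of $[y,|w|]$;
- $w,y\models\mathbf O\varphi$ (resp. $\mathbf H\varphi$) if $\varphi$ holds at some (resp. every) position of $[1,y]$.

The *truth set* of $\varphi$ in $w$ is the set of positions where it holds. The size $|\varphi|$ counts the nodes of the syntax tree, and the *depth* is the nesting depth of $\mathbf F,\mathbf G,\mathbf O,\mathbf H$. The constant $\top$ is used only inside proofs.

The *mirror* $\tilde\varphi$ exchanges $\mathbf F,\mathbf G,\mathbf X$ with $\mathbf O,\mathbf H,\mathbf Y$. It holds at position $|w|+1-y$ of the reversal of $w$ exactly when $w,y\models\varphi$. The next fact is immediate by induction.

**Fact 1.** *If $\varphi$ holds somewhere in $w$, then so does each of its subformulas. Every operator is monotone in the truth sets of its arguments.*

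**The learning problem.** A *sample* consists of non-empty finite sets of positive and of negative words. A formula *separates* it if it holds at position 1 of every positive word and of no negative word. The *separability problem* asks whether some formula of $\mathrm{LTL}(Op)$ separates a given sample. The *learning problem* asks whether one of size at most $k$ does. As in Mascle et al. (2023), $k$ is given in binary. We say that $Op$ has the *short formula property* if every $\mathrm{LTL}(Op)$-separable sample has a separating formula in $\mathrm{LTL}(Op)$ of size polynomial in the total length of its words.

### Thresholds and items

A *prefix formula* has the form $\theta=\mathbf F\psi$ or $\theta=\mathbf H\psi$, and its truth set in $w$ is an interval $[1,t_w(\theta)]$. A *suffix formula* has the form $\theta=\mathbf O\psi$ or $\theta=\mathbf G\psi$, and its truth set is $[t_w(\theta),|w|]$. Both kinds are *interval formulas*, and $t_w(\theta)$ is the *threshold*. For an empty truth set the threshold is $0$ or $|w|+1$ respectively. Otherwise, $\psi$ holds at the threshold.

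A *shift* is a word $\sigma\in\{\mathbf X,\mathbf Y\}^*$. Its *offset* $d$ is its number of $\mathbf X$ minus its number of $\mathbf Y$. Let $-p$ and $r$ be the least and greatest offsets of its prefixes, including the empty one. Then $w,y\models\sigma\lambda$ if and only if $p<y\le|w|-r$ and $w,y+d\models\lambda$.

Since $\mathbf X$ and $\mathbf Y$ distribute over $\land$, every formula $\psi$ is equivalent to the conjunction of its *items* $\sigma\lambda$. Here $\lambda$ ranges over the occurrences of letters and interval formulas outside the scope of $\mathbf F,\mathbf G,\mathbf O,\mathbf H$, and $\sigma$ is the shift above $\lambda$. We speak of letter, prefix and suffix items. Define

- $\mathrm{hi}_w(\psi)$ as the minimum of $|w|-r$ over all items and of $t_w(\lambda)-d$ over prefix items;
- $\mathrm{lo}_w(\psi)$ as the maximum of $p+1$ over all items and of $t_w(\lambda)-d$ over suffix items.

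Then
$$w,y\models\psi\iff \mathrm{lo}_w(\psi)\le y\le\mathrm{hi}_w(\psi)\ \text{ and }\ w(y+d)=c\text{ for every letter item }\sigma c.\tag{1}$$

The *weight* $\mathrm{wt}(\psi)$ is the number of occurrences of $\mathbf X,\mathbf Y$ outside the scope of $\mathbf F,\mathbf G,\mathbf O,\mathbf H$. Every item has $|d|\le\mathrm{wt}(\psi)$.

Given positive words $u_1,\dots,u_n$ and one negative word $v$, a formula is *alive* if it holds somewhere in each of these $n+1$ words. By Fact 1, its subformulas are then alive too.

**Fact 2.** *If $\varphi$ separates $u_1,\dots,u_n$ from $v$, then it has a subformula $\psi$, all of whose interval subformulas are alive, such that one of the following holds.*

1. *$\psi$ holds at the first position of every $u_i$, but not at that of $v$.*
2. *$\psi$ holds at the last position of every $u_i$, but not at that of $v$, and $\varphi$ uses $\mathbf G$.*
3. *$\psi$ holds somewhere in every $u_i$, and nowhere in $v$.*

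*Proof.* If all interval subformulas of $\varphi$ are alive, take $\psi=\varphi$. Otherwise, let $T\psi$ be a minimal one that is not. By Fact 1 it holds somewhere in every $u_i$, so it holds nowhere in $v$. We are in case 1 if $T=\mathbf H$, in case 2 if $T=\mathbf G$, and in case 3 otherwise. ∎

## 3. Membership in NP and PSPACE: chains

We first reduce separating formulas to chains, and then shorten the chains. This extends the chain argument of Mascle et al. (2023). Shortening a formula when a semantic value repeats is a standard idea, used in general form by Bordais and Neider (2025).

**Theorem 1.** *Let $\{\mathbf F,\land\}\subseteq Op$. Consider an $\mathrm{LTL}(Op)$-separable sample with $n$ positive and $m$ negative words, of length at most $\ell$. It has a separating formula in $\mathrm{LTL}(Op)$ of size*

1. *$O(m\ell^{n+2})$ in all cases;*
2. *$O(mn\ell^{n+1})$ if $\{\mathbf X,\mathbf Y\}\subseteq Op$;*
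3. *$O(m\ell^2)$ if $Op$ is not rewinding.*

*The implied constants are absolute.*

Taking a conjunction over the negative words, we may assume that there is only one, $v$. Every shift considered below has $p+r<\ell$, because it occurs in a formula that holds somewhere in $u_1$. It is therefore equivalent to a shift of length at most $3\ell$ using no new operator: itself if it does not use both $\mathbf X$ and $\mathbf Y$, and $\mathbf X^r\mathbf Y^{r+p}\mathbf X^{p+d}$ otherwise. We shorten shifts in this way without further mention.

A formula $\theta'$ *improves* $\theta$ if it has the same truth set in $v$, and its truth set in each $u_i$ contains that of $\theta$. By Fact 1, improving a subformula improves the whole formula.

A *chain* of length $J$ is a sequence $\theta_1,\dots,\theta_J$ of alive prefix formulas with operators in $Op$, of the following form, where $T\in\{\mathbf F,\mathbf H\}$, $c$ is a letter and $|\sigma|\le3\ell$:

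- $\theta_1$ is $T\sigma c$ or $T\sigma\top$;
- $\theta_{j+1}$ is a *move* $T\sigma\theta_j$ or a *check* $\mathbf F(\sigma c\land\theta_j)$.

The formula $\theta_J$ has size $O(J\ell)$. The chain improves $\theta$ if $\theta_J$ does.

**Lemma 1.** *Let $Op$ be any set of operators containing $\land$. Every alive prefix formula $\theta\in\mathrm{LTL}(Op)$ is improved by a chain, which uses $\top$ only if $\theta$ has a suffix subformula. Its length can be taken to be at most $\ell^{n+1}$, at most $2(n+1)\ell^n$ if $\{\mathbf F,\mathbf X,\mathbf Y\}\subseteq Op$, and at most $\ell$ if $\{\mathbf F,\mathbf Y\}\not\subseteq Op$.*

*Proof. Existence.* We use induction on $\theta=T\psi$. Choose an item $\sigma\lambda$ of $\psi$ that minimises $t_v(T\sigma\lambda)$. The formula $T\sigma\lambda$ is implied by $\theta$, so it is alive. It is improved by a chain, as follows.

- If $\lambda$ is a letter, $T\sigma\lambda$ is itself a chain.
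- If $\lambda$ is a prefix formula, append a move to the chain given by induction.
- If $\lambda$ is a suffix formula, then $T\sigma\lambda$ and $T\sigma\top$ agree on the sample. Indeed, in each word $w$ the truth set of $\sigma\lambda$ is a non-empty interval ending at $|w|-r$, and it starts at 1 if $T=\mathbf H$.

If $T=\mathbf H$ we are done, since $\mathbf H$ distributes over $\land$ and so $t_v(T\sigma\lambda)=t_v(\theta)$.

Let $T=\mathbf F$, let $\theta'$ be the last formula of the current chain, and suppose that $y=t_v(\theta')>t_v(\theta)$. Some item of $\psi$ fails at $y$ in $v$. The truth set in $v$ of a prefix or suffix item is an interval containing $t_v(\theta)$, and by the choice of $\sigma\lambda$ it extends at least to $y$. So the failing item is a letter item $\sigma'c$. Append the check $\mathbf F(\sigma'c\land\theta')$. This decreases the threshold in $v$. In every word $w$ the threshold remains at least $t_w(\theta)$, because $\sigma'c$ holds there. Repeating this step yields a chain that improves $\theta$.

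*Length.* Take a shortest chain that improves $\theta$ and has the same first formula. No $\theta_j$ improves a later $\theta_{j'}$, since otherwise we could delete the steps between them. In particular the threshold vectors $t(\theta_j)\in[1,\ell]^{n+1}$ are distinct, so $J\le\ell^{n+1}$.

Suppose that $\{\mathbf F,\mathbf X,\mathbf Y\}\subseteq Op$. If $t(\theta_{j'})=t(\theta_j)+\varepsilon$ for an integer $\varepsilon$ and $j'\ge j+2$, then the single move $\mathbf F\mathbf Y^{\varepsilon}\theta_j$ or $\mathbf F\mathbf X^{-\varepsilon}\theta_j$ has the thresholds of $\theta_{j'}$, and gives a shorter chain. So each class of vectors modulo translation occurs at most twice. There are at most $(n+1)\ell^n$ classes, as each contains a vector with least coordinate 1.

Suppose that $\{\mathbf F,\mathbf Y\}\not\subseteq Op$. Then every move has offset $d\ge0$: either $\mathbf Y\notin Op$, or the move is an alive formula $\mathbf H\sigma\theta_j$, so that $\sigma\theta_j$ holds at position 1. Hence no threshold increases along the chain. As $\theta_j$ does not improve $\theta_{j+1}$, the threshold in $v$ strictly decreases, and $J\le\ell$. ∎

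*Proof of Theorem 1.* Apply Fact 2 to a separating formula $\varphi\in\mathrm{LTL}(Op)$. In cases 1 and 2, let $\psi'$ be an item of $\psi$ that fails at the relevant position of $v$. Then $\psi'$, respectively $\mathbf F\mathbf G\psi'$, is separating.

In case 3, the truth sets in $v$ of the prefix and suffix items are intervals, so at most two of them have the same intersection as all of them. Keep those items. For each position of $v$ that they do not exclude, keep one letter item that fails there. If $\psi'$ is the conjunction of the kept items, then $\mathbf F\psi'$ is separating.

In every case the letter items contribute $O(\ell^2)$ to the size. Replace the interval formulas of the at most two other items using Lemma 1 or its mirror image. This gives the stated bounds. For bound 2, note that either $\{\mathbf O,\mathbf X,\mathbf Y\}\subseteq Op$ or $\{\mathbf O,\mathbf X\}\not\subseteq Op$.

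It remains to remove at most two occurrences of $\top$. They appear only if $\varphi$ has an alive suffix subformula $\chi$, which then holds at the last position of every word. Let $c$ be a letter of $\chi$. It occurs in every word, and one of the following formulas of $\mathrm{LTL}(Op)$ holds at all positions of the sample.

- If $\chi$ uses $\mathbf O$, take $\mathbf F\mathbf Oc$.
- If $\chi$ uses $\mathbf Y$, all words have length at least 2. Take $(\mathbf F\mathbf Y)^\ell\mathbf Fc$.
- Otherwise, a top-down induction shows that every subformula of $\chi$ holds at the last position of every word. All words thus end with $c$. Take $\mathbf Fc$. ∎

**Theorem 2.** *Let $\{\mathbf F,\land\}\subseteq Op$. Learning and separability for $\mathrm{LTL}(Op)$ are in PSPACE. If $Op$ is not rewinding, it has the short formula property and both problems are in NP.*

*Proof.* The second statement follows from Theorem 1 by guessing a formula and evaluating it.

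For learning in general, guess a formula in postfix order while maintaining a stack of truth tables over all positions of the sample. If the larger argument of each conjunction is evaluated first, a formula of size at most $k$ needs stack height at most $1+\log_2k$. We count its nodes in binary. This takes nondeterministic polynomial space, and NPSPACE = PSPACE (Savitch, 1970). Separability reduces to learning, since the first bound of Theorem 1 has polynomially many bits. ∎

## 4. Hardness for rewinding fragments

This section contains the main construction. We encode a system of counters in a sample, turn executions into formulas, and then show that every separating formula yields an execution.

**Theorem 3.** *For every rewinding $Op\supseteq\{\mathbf F,\land\}$, learning and separability for $\mathrm{LTL}(Op)$ are PSPACE-complete, even over $\{a,b\}$ and with a single negative word.*

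### Counter systems and their words

A *counter system* has $n\ge2$ counters with values in $[0,M]$, initial and target vectors $\iota,\tau\in[1,M]^n$, and instructions $1,\dots,Q$. Instruction $q$ applies to counter $i$ a map $h=h_{q,i}:[0,M]\to[0,M]$ such that
$$h(0)=0,\qquad h(j)\in\{\,j+1,\ j,\ h(j-1)\,\}\quad\text{for }j\ge1.$$
Such maps are non-decreasing and satisfy $h(j)\le j+1$. We require that instruction 1 changes nothing, that $\iota_1=M$, and that $\tau_1=1$.

An *execution* is a sequence of instructions applied from $\iota$. It is *successful* if it ends in a vector $\ge\tau$, in which case no counter ever has value 0. This is a restricted form of the automata intersection problem of Kozen (1977). Two maps will be used often:

- the *test* fixes $M$ and sends all other values to 0;
- the *reset* sends all non-zero values to 1.

Put
$$z_q=4Mq,\qquad L=4M(Q+1),\qquad o_i=2(\tau_i-1),\qquad e_i=2\iota_i-o_i.$$
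The negative word $v$ has length $L$. It carries $b$ at $z_1,\dots,z_Q$ and $a$ elsewhere.

The positive word $u_i$ has length $L+e_i$. Its *window* $q$ consists of the positions $z_q-o_i+g$ for $g\in[0,2M]$, and $g$ is the *height* of the position. This window carries the word $b\,\beta_1\cdots\beta_M$, where
$$\beta_j=\begin{cases}ba&\text{if }h_{q,i}(j)=j+1,\\ ab&\text{if }h_{q,i}(j)=j,\\ bb&\text{otherwise.}\end{cases}$$
All other positions carry $a$. For example, when $M=2$, the windows of the identity, the test and the reset are $b\,ab\,ab$, $b\,bb\,ab$ and $b\,ab\,bb$.

Since $0\le o_i\le2M-2$, the windows lie inside $u_i$, and all words start and end with $a$. Each window is preceded by an $a$, to which we give height $-1$. Heights $0$ and $2M$ always carry $b$. We have $o_1=0$ and $e_1=2M$, and no word is longer than $u_1$.

### From executions to formulas

**Lemma 2.** *If there is a successful execution, then some $\psi\in\mathrm{LTL}(\mathbf F,\mathbf Y,\land)$ holds somewhere in each $u_i$ and nowhere in $v$. If there is one with fewer than $M$ instructions, then some formula of $\mathrm{LTL}(\mathbf F,\mathbf X,\land)$ separates $u_1,\dots,u_n$ from $v$. Both formulas use only the letter $a$.*

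*Proof.* The *heights* of a prefix formula $\theta$ are the numbers $t_{u_i}(\theta)-t_v(\theta)+o_i$. Say that $\theta$ *encodes* $(j_1,\dots,j_n)$ *at* $y$ if $t_v(\theta)=y$ and its heights are $2j_1,\dots,2j_n$. Thus $\mathbf Fa$ encodes $\iota$ at $L$.

For $y=t_v(\theta)$, let $C_q(\theta)=\mathbf F(\sigma a\land\theta)$, where $\sigma=\mathbf Y^{y-z_q}$ if $y\ge z_q$, and $\sigma=\mathbf X^{z_q-y}$ otherwise. Assume that $y\ge2M$ and that the heights are in $[0,2M]$. In $v$, the formula $\sigma a$ fails at $y$ and holds at $y-1$, so the new threshold is $y-1$. At position $y-o_i+g$ of $u_i$, it reads height $g$ of window $q$. Therefore $C_q$ replaces each height $g$ by $g'+1$, where $g'\in[-1,g]$ is the largest height carrying $a$ in window $q$.

Apply this to $g=2j$, with $h=h_{q,i}$. Let $j'\in[0,j]$ be largest with $h(j')\ge j'$. Then $h(j)=h(j')$, and $\beta_{j'+1},\dots,\beta_j$ all equal $bb$. If $h(j')=j'$ then $g'=2j'-1$, and if $h(j')=j'+1$ then $g'=2j'$. The new height is thus $2h(j)$ or $2h(j)-1$. Window 1 carries $a$ exactly at odd heights, so $C_1$ turns either value into $2h(j)$. We have shown:

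> If $\theta$ encodes a vector at $y\ge2M+2$, then $C_1(C_q(\theta))$ encodes its image under instruction $q$ at $y-2$.

For the first statement, start from $\mathbf Fa$ and apply this $M$ times with $q=1$. We obtain an encoding of $\iota$ at $y_0=L-2M$. For each instruction $q$ of the execution, replace $\theta$ by $\mathbf F\mathbf Y\mathbf Y\,C_1(C_q(\theta))$. The prefix $\mathbf F\mathbf Y\mathbf Y$ adds 2 to all thresholds, since $y_0-o_i+2M\le|u_i|$. So each new formula is again an encoding at $y_0$. No $\mathbf X$ is used, because $y_0-1\ge z_Q$. At the end, $t_{u_i}(\theta)\ge y_0-o_i+2\tau_i=y_0+2$. Hence $\psi=\mathbf Y^{y_0}a\land\theta$ holds at position $y_0+1$ of each $u_i$, and nowhere in $v$.

For the second statement, start from $\mathbf F\mathbf X^{L-z_1}\mathbf Fa$, which encodes $\iota$ at $z_1=4M$, and apply $C_1\circ C_q$ for each instruction. The threshold in $v$ stays in $[2M+2,z_1]$, so no $\mathbf Y$ is used. If the final formula $\theta$ has threshold $y$ in $v$, then $\mathbf X^y\theta$ is separating. ∎

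### From formulas to executions

An arbitrary formula need not resemble the ones above, so we pass through walks in $\mathbb Z^n$. A vector $s$ records the displacement of each $u_i$ relative to $v$, and its *heights* are the numbers $s_i+o_i$. A *walk* is a sequence of steps of two kinds.

- A *fall* goes from $s$ to any $s'\le s$.
- A *climb at $q$* goes from $s$ to $s+1$. It is allowed if $u_i(z_q+s_i)=a$ for every $i$.

A walk is *winning* if it goes from $e=(e_1,\dots,e_n)$ to $\mathbf 1=(1,\dots,1)$. If its climbs are at $q_1,q_2,\dots$, in this order, its *travel* is $\sum_j|z_{q_{j+1}}-z_{q_j}|$.

No climb starts from a vector with a height equal to $0$ or $2M$. This gives the following barrier property.

> **(B)** Along a walk, a height that is at most 0 remains so, and likewise for $2M$. In particular, the conditions $s_1\le0$ and $s_1\le e_1$ are preserved, and all heights on a winning walk lie in $[1,2M]$.

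**Lemma 3.** *The instructions $q_1,q_2,\dots$ of the climbs of a winning walk form a successful execution.*

*Proof.* We show that the $i$-th height is always at most twice the value of counter $i$. Equality holds initially, and falls preserve the inequality.

Consider a climb at $q$ from height $g\le2j$, and let $h=h_{q,i}$. If $g<0$, then $g+1\le2h(j)$. Otherwise let $j'=\lceil g/2\rceil\le j$. Height $g$ carries $a$, so either $g=2j'-1$ and $h(j')=j'$, or $g=2j'$ and $h(j')=j'+1$. In both cases $g+1\le2h(j')\le2h(j)$.

The final height is $2\tau_i-1$, so the final value is at least $\tau_i$. ∎

**Proposition 1.** *Let $\varphi$ be a formula of depth $D$ that uses only the letter $a$ and separates $u_1,\dots,u_n$ from $v$. Then there is a winning walk. If no winning walk contains more than $\rho$ consecutive climbs, then there is one with at most $\rho(2D+1)$ climbs and with travel at most $(2\rho+2)|\varphi|+L$.*

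In the proof, all formulas use only the letter $a$. A *witness* for $\psi$ is a vector $x$ with $u_i,x_i\models\psi$ for all $i$.

Suppose that $x$ is a witness, and that $\psi$ fails in $v$ at some $y\in[\mathrm{lo}_v(\psi),\mathrm{hi}_v(\psi)]$. By (1), some letter item has offset $d$ with $y+d=z_q$ for some $q$. This item holds at the witness, so $u_i(z_q+x_i-y)=a$ for all $i$. Hence
$$\text{a climb at }q\text{ is allowed from }x-y,\qquad\text{and}\qquad|z_q-y|\le\mathrm{wt}(\psi).\tag{2}$$
If $\psi$ fails throughout a subinterval $(y',y'']$ of $[\mathrm{lo}_v(\psi),\mathrm{hi}_v(\psi)]$, we obtain consecutive climbs from $x-y''$ to $x-y'$. We call them a *sweep* of $\psi$. A sweep may be empty.

**Lemma 4.** *Let $x$ be a witness for a formula $\psi$ whose interval subformulas are all alive.*

1. *If $x_1-\mathrm{hi}_v(\psi)\ge1$, there is a walk from $e$ to $x-\mathrm{hi}_v(\psi)$.*
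2. *If $x_1-\mathrm{lo}_v(\psi)+1\le e_1$, there is a walk from $x-\mathrm{lo}_v(\psi)+1$ to $\mathbf 1$.*

*Proof.* We prove part 1 by induction on $\psi$. If $\mathrm{hi}_v(\psi)=L-r$ for some item, then $x_i\le L+e_i-r$ for all $i$, and one fall from $e$ suffices.

Otherwise $\mathrm{hi}_v(\psi)=t-d$, where $d$ is the offset of a prefix item $\sigma\lambda$ and $t=t_v(\lambda)$. Write $\lambda=T\chi$. As $\lambda$ is alive, the vector $x'=(t_{u_i}(\lambda))_i$ is a witness for $\chi$, and $\chi$ holds at $t$ in $v$. Since $x+d\le x'$, there is a fall from $x'-t$ to $x-\mathrm{hi}_v(\psi)$. In particular $x'_1>t$.

We claim that $\chi$ fails in $v$ throughout $(t,\mathrm{hi}_v(\chi)]$. For $T=\mathbf F$, this follows from the definition of $t$. For $T=\mathbf H$, the interval is empty. Otherwise $\chi$ would fail at $t+1$ because a letter item reads some position $z_q$. As $u_1(z_q)=b$, it would also fail at $t+1$ in $u_1$, contradicting $x'_1>t$.

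So a sweep of $\chi$ leads from $x'-\mathrm{hi}_v(\chi)$ to $x'-t$. By (B), its starting vector has first coordinate at least 1, and the induction hypothesis for $\chi$ completes the walk.

Part 2 is the mirror image of part 1. When all words are reversed, the map $s\mapsto e+1-s$ turns walks into reversed walks, and exchanges $e$ and $\mathbf 1$. The only property of the windows used above was that $u_1(z_q)=b$ for all $q$. Its mirror image, $u_1(z_q+e_1)=b$, also holds. ∎

*Proof of Proposition 1. Existence.* Take $\psi$ from Fact 2.

In case 1, $x=\mathbf 1$ is a witness. If $\mathrm{lo}_v(\psi)\ge2$, Lemma 4(2) gives a walk from a vector with $s_1\le0$ to $\mathbf 1$, contradicting (B). So $\mathrm{lo}_v(\psi)=1$. If $\mathrm{hi}_v(\psi)\ge1$, then (2) with $y=1$ allows a climb from the zero vector, again contradicting (B). So $\mathrm{hi}_v(\psi)\le0$, and Lemma 4(1) gives a walk from $e$ to a vector $\ge\mathbf 1$. A final fall makes it winning. Case 2 is the mirror image.

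In case 3, take any witness $x$, and put $s=x-\mathrm{hi}_v(\psi)$ and $s'=x-\mathrm{lo}_v(\psi)+1$. We can go from $s$ to $s'$ by a sweep of $\psi$ if $\mathrm{lo}_v(\psi)\le\mathrm{hi}_v(\psi)$. Otherwise we use one fall, called the *central fall*. If $s_1\le0$, then $s'_1\le0$ by (B), and the walk given by Lemma 4(2) contradicts (B). So Lemma 4(1) gives a walk from $e$ to $s$. Now $s'_1\le e_1$ by (B), and Lemma 4(2) gives a walk from $s'$ to $\mathbf 1$.

*Counting.* Let $\Psi$ consist of $\psi$ and of the subformula occurrences $\chi$ visited by the inductions in Lemma 4. Each induction follows a nested sequence of interval formulas, so $|\Psi|\le2D+1$. Each member of $\Psi$ contributes at most one sweep, of at most $\rho$ climbs. This bounds the number of climbs. Distinct members have disjoint sets of shift operators counted by their weights, and each has at least one item of its own. Hence $\sum_{\chi\in\Psi}(\mathrm{wt}(\chi)+1)\le|\varphi|$.

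Apart from the endpoints, each vector of the walk was written as $x-y$, with $x$ a witness for some $\chi\in\Psi$. Call $y$ the *cursor*. A climb moves the cursor by 1 and satisfies (2). A fall between $\chi$ and the argument of one of its interval items moves the cursor by the offset of that item, hence by at most $\mathrm{wt}(\chi)$. There are at most two such falls for each $\chi$. The only other fall that can lie between two climbs is the central one.

The pair of successive climbs around the central fall contributes at most $L$ to the travel. For any other pair, at $q$ and $q'$, we bound $|z_q-z_{q'}|$ by the distance from $z_q$ to the cursor, plus the movement of the cursor, plus the distance from the cursor to $z_{q'}$. The travel is therefore at most
$$L+\sum_{\chi\in\Psi}\bigl(2\rho\,\mathrm{wt}(\chi)+\rho+2\,\mathrm{wt}(\chi)\bigr)\le L+(2\rho+2)|\varphi|.\qquad∎$$

### The reduction

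We now force formulas to use only the letter $a$. The *binary sample* of a counter system has positive words $a^{|u_1|},u_1,\dots,u_n$. Its *ternary sample* has positive words $u_1,\dots,u_n$, with every $b$ of $u_2$ changed to $c$. Both have the single negative word $v$. In both, $a$ is the only letter common to all positive words. By Fact 1, a formula separates either sample if and only if it uses only $a$ and separates $u_1,\dots,u_n$ from $v$.

For a rewinding $Op$, the *samples for $Op$* are these samples if $\mathbf Y\in Op$, and their reversals otherwise. Since $\mathbf G\mathbf F$ evaluates its argument at the last position, we have the following.

> **(R)** If $\varphi$ separates a reversed sample, then $\mathbf G\mathbf F\tilde\varphi$ separates the original one. Its size and depth exceed those of $\varphi$ by 2.

**Proposition 2.** *Let $Op\supseteq\{\mathbf F,\land\}$ be rewinding. Each of the samples for $Op$ is $\mathrm{LTL}(Op)$-separable if and only if the counter system has a successful execution.*

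*Proof.* Given a successful execution, take $\psi$ from Lemma 2. Use $\mathbf F\psi$ if $\mathbf Y\in Op$, and $\mathbf F\tilde\psi\in\mathrm{LTL}(\mathbf F,\mathbf O,\mathbf X,\land)$ otherwise. The converse follows from (R), Proposition 1 and Lemma 3. ∎

We reduce from the following problem, which Bonsma and Cereceda (2009) proved PSPACE-complete. Given a graph and two proper 4-colourings, decide whether the first can be transformed into the second by recolouring one vertex at a time, with all intermediate colourings proper.

*Proof of Theorem 3.* Take $M=2$. Counter 1 has $\iota_1=2$ and $\tau_1=1$, and is never modified. There is one further counter $(x,\gamma)$ for each vertex $x$ and colour $\gamma$. A colouring $\kappa$ is represented by giving value 1 to the counters $(x,\kappa(x))$ and value 2 to the others. On these counters, $\iota$ and $\tau$ represent the two given colourings.

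Besides the identity, there is an instruction for each pair $(x,\gamma)$, which

- tests $(x',\gamma)$ for every neighbour $x'$ of $x$;
- resets $(x,\gamma)$;
- applies the map $0\mapsto0$, $1\mapsto2$, $2\mapsto2$ to $(x,\gamma')$ for every $\gamma'\ne\gamma$;
- leaves the other counters unchanged.

Apply it to the vector of a proper colouring. If a neighbour of $x$ has colour $\gamma$, some counter becomes 0. Otherwise we get the vector of the proper colouring in which $x$ is recoloured with $\gamma$. Vectors of distinct colourings are incomparable. So a successful execution exists exactly when the recolouring instance is positive.

The binary sample is computable in polynomial time, and Proposition 2 shows that separability is PSPACE-hard. The proof of Theorem 2 reduces separability to learning, and that theorem gives membership. ∎

## 5. Lower bounds on the size of separating formulas

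We now use the quantitative part of Proposition 1. With $n$ counters we force of the order of $\ell^n$ climbs. Alternating between distant windows costs a further factor $\ell$.

### Rewinding fragments

**Theorem 4.** *Let $Op\supseteq\{\mathbf F,\land\}$ be rewinding, and let $n,K\ge2$. There is an $\mathrm{LTL}(Op)$-separable sample over $\{a,b,c\}$, with $n$ positive words and one negative word, all of length at most $(8n+10)(2K+3)$, such that every separating formula has size at least $K^{n+1}/2$ and depth at least $K^n/5-3$. The same holds over $\{a,b\}$ with $n+1$ positive words.*

For fixed $n$ this is $\Omega(\ell^{n+1})$, which matches Theorem 1 when $\{\mathbf X,\mathbf Y\}\subseteq Op$. For $K=2$, samples of total length $O(n^2)$ require size $2^n$, so the short formula property fails. By the depth bound, it also fails when size means the number of distinct subformulas, as in SAT-based learning (Neider & Gavran, 2018).

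*Proof.* Let $M=2K+3$, $\iota=(M,1,\dots,1)$ and $\tau=(1,\dots,1,M)$. Besides the identity, there are two instructions for each $i\in[1,n]$.

- $A_i$ increments counter $i$ if its value is odd and less than $M$. If $i\ge2$, it also tests counter $i-1$.
- $B_i$ increments counter $i$ if its value is even and positive. If $i\ge2$, it also resets counter $i-1$.

Nothing else changes. Thus $Q=2n+1$ and $L=4M(2n+2)$, and all words have length at most $L+2M=(8n+10)M$.

*A successful execution exists.* We show by induction on $i$ that, from any vector without zeros, counter $i$ can be brought to $M$ without creating a zero or changing a higher counter. While its value is below $M$, apply $B_i$ if the value is even. If it is odd, first bring counter $i-1$ to $M$ (when $i\ge2$), and then apply $A_i$. Taking $i=n$, Proposition 2 shows that the samples for $Op$ are separable.

*Successful executions alternate often.* In a successful execution, a *phase* of counter $i$ is a factor during which its value goes from 1 to $M$. Within a phase, consider for each $j\in[2,M]$ the first instruction after which the value is at least $j$. These instructions are distinct and occur in order. The one for $j$ is $A_i$ if $j$ is even, and $B_i$ if $j$ is odd.

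Let $i\ge2$, and let $j$ be one of the $K$ values $3,5,\dots,M-2$. Counter $i-1$ has value 1 just after the instruction for $j$. It has value $M$ just before the instruction for $j+1$, since it survives the test. So every phase of counter $i$ contains $K$ disjoint phases of counter $i-1$.

The whole execution is a phase of counter $n$. It therefore contains $K^{n-1}$ disjoint phases of counter 1, each with a subsequence of $2K+2$ instructions alternating between $A_1$ and $B_1$. By Lemma 3, every winning walk has more than $2K^n$ climbs, and travel at least $4MK^{n-1}(2K+1)$.

*At most five climbs are consecutive.* Among six consecutive climbs of a winning walk, three start at an even height of $u_2$. By (B), these heights lie in $[1,2M]$. Such a height carries $a$ only in the windows of $A_2$ and $B_2$. The same three climbs start at three different heights of $u_1$, also in $[1,2M]$. But in $u_1$, these two windows carry $a$ only at height $2M-1$ and at height 1, respectively. This is a contradiction, so we may take $\rho=5$.

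*Conclusion.* Let $\varphi$, of depth $D$, separate the binary or ternary sample. Since $K^n\ge2n$ and $K^{n-1}\ge2$, Proposition 1 gives
$$12|\varphi|\ \ge\ 4M\,(2K^n+K^{n-1}-2n-2)\ \ge\ 4MK^n\ =\ 8K^{n+1}+12K^n,$$
and $5(2D+1)\ge2K^n$. Hence $|\varphi|\ge K^{n+1}/2+2$ and $D\ge K^n/5-1$. By (R), the stated bounds also hold for the reversed samples. ∎

### The quadratic bound is optimal

The same construction shows that the bound of Mascle et al. (2023) for $\mathrm{LTL}(\mathbf F,\mathbf G,\mathbf X,\land)$ has the right dependence on $\ell$, already for three words.

**Theorem 5.** *For every $M\ge7$, there is an $\mathrm{LTL}(\mathbf F,\mathbf X,\land)$-separable sample over $\{a,b,c\}$, with two positive words and one negative word, all of length at most $18M$, such that every separating formula has size at least $M(M-6)$. The same holds over $\{a,b\}$ with three positive words.*

*Proof.* Take two counters, with $\iota=(M,1)$ and $\tau=(1,M)$. Counter 1 is never modified. Besides the identity, one instruction increments the odd values in $[1,M-1]$ of counter 2, and another increments the even ones. Then $L=16M$. There is a successful execution of length $M-1$, so the binary and ternary samples are separable in $\mathrm{LTL}(\mathbf F,\mathbf X,\land)$ by Lemma 2.

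Every successful execution alternates at least $M-2$ times between the two increments. By Lemma 3, every winning walk thus has travel at least $4M(M-2)$. Its climbs all start at odd heights of $u_1$, so we may take $\rho=1$. Proposition 1 gives $4|\varphi|+16M\ge4M(M-2)$. ∎

## 6. Conjunctive queries over words

A *conjunctive query over words* is an existentially quantified conjunction of atoms $c(y)$, $y\le y'$, $y'=y+1$ and $y=1$, where variables range over positions. It need not be tree-shaped. We show that this freedom does not separate any more samples. The argument is the classical one for constraints closed under maximum or minimum (Jeavons & Cooper, 1995). It is closely related to caterpillar duality (Carvalho, Dalmau & Krokhin, 2008).

**Theorem 6.** *Deciding whether some conjunctive query over words holds on all positive words and on no negative word of a sample is PSPACE-complete, even over $\{a,b\}$ and with a single negative word.*

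*Proof.* Let $\mathcal L$ be $\mathrm{LTL}(\mathbf F,\mathbf O,\mathbf X,\mathbf Y,\land)$ with the constant $\top$. Separability in $\mathcal L$ is PSPACE-complete. For membership, Section 3 applies with $\top$ treated as a letter that holds everywhere. For hardness, $\top$ agrees with $\mathbf Fa$ on the samples of Theorem 3.

Every formula of $\mathcal L$ translates into a conjunctive query, and $\mathcal L$ is closed under conjunction. So it suffices to show the following: if no formula of $\mathcal L$ separates $u_1,\dots,u_n$ from $v$, then every query true in all $u_i$ is true in $v$.

For a vector $x$ of positions of $u_1,\dots,u_n$, let $\eta(x)$ be the maximum of $t_v(\theta)$ over the suffix formulas $\theta\in\mathcal L$ such that $u_i,x_i\models\theta$ for all $i$. The formula $\mathbf O\top$ always qualifies. Let $\theta_x$ attain the maximum. Then:

- $\eta(x)\le|v|$, since otherwise $\mathbf F\theta_x$ is separating.
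- $\eta(\mathbf 1)=1$, since otherwise $\theta_{\mathbf 1}$ is separating.
- If $x\le x'$, then $\theta_x$ qualifies for $x'$, so $\eta(x)\le\eta(x')$.
- If $u_i(x_i)=c$ for all $i$, then $\mathbf O(c\land\theta_x)$ qualifies for $x$. By maximality, $v(\eta(x))=c$.
- If $x'=x+1$, then $\mathbf O\mathbf Y\theta_x$ qualifies for $x'$ and $\mathbf O\mathbf X\theta_{x'}$ qualifies for $x$. So $\eta(x')\ge\eta(x)+1$ and $\eta(x)\ge\eta(x')-1$, whence $\eta(x')=\eta(x)+1$.

Given satisfying assignments of a query in $u_1,\dots,u_n$, send each variable to the image under $\eta$ of its vector of values. This satisfies the query in $v$. ∎

## 7. Perspectives and open problems

The disjunction-free size bound of Mascle, Fijalkow and Lagarde is sharp in two respects. Its exponent cannot be lowered. Among the 32 fragments considered here, it extends exactly to those containing neither $\{\mathbf F,\mathbf Y\}$ nor $\{\mathbf O,\mathbf X\}$. In the other fragments, no learner can always output a separating formula in polynomial time, even if minimality is abandoned. This conclusion needs no complexity assumption.

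Two gaps remain in Table 1. For the twelve rewinding fragments lacking $\mathbf X$ or $\mathbf Y$, the size exponent lies between $n+1$ and $n+2$. For the non-rewinding fragments with past operators, we proved membership in NP but did not study hardness.

We have not treated disjunction. Our lower bounds do not dualise directly, because the dual of $\mathbf Y$ is a weak yesterday operator, for which the first part of Fact 1 fails.

**Open problem 1.** *Does $\mathrm{LTL}(\mathbf G,\mathbf Y,\lor)$ have the short formula property?*
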